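# When Does the Value of a Result Bound Matter? Simplifying Data Interfaces for Plans with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A result-bounded access method returns only a limited number of the tuples that match a lookup. Amarilli and Benedikt showed that, for several classes of constraints, the value of this limit does not affect which conjunctive queries can be answered completely. We extend their simplification theorems, for Boolean conjunctive queries and plans that may use all of relational algebra.

We prove three results over unrestricted (finite or infinite) instances. Under arbitrary tuple-generating and equality-generating dependencies, every bound above two can be lowered to two. This is optimal already for functional and inclusion dependencies. Under non-conflicting tuple-generating and functional dependencies, every bound can be lowered to one, and answerability is 2EXPTIME-complete in the frontier-guarded case. Under non-conflicting inclusion and functional dependencies, both result bounds and negation can be eliminated.

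Over finite instances, the last result holds for unary inclusion dependencies and functional dependencies with non-empty left-hand sides, once the finitely implied dependencies are added. For general dependencies over finite instances, each increase of a bound can make new queries answerable.

## 1 Introduction

Data on the Web is often reachable only through lookups. The caller supplies values for some attributes of a relation, and the service replies with matching tuples. A service with a *result bound* truncates its reply, and the caller does not know which tuples were dropped. Integrity constraints may nevertheless allow a query to be answered exactly.

**Example 1.1.** A university stores $\mathsf{Offer}(\mathit{course},\mathit{term},\mathit{teacher})$ and $\mathsf{Exam}(\mathit{course},\mathit{term},\mathit{date},\mathit{room})$. The pair $(\mathit{course},\mathit{term})$ is a key of $\mathsf{Offer}$. In $\mathsf{Exam}$, this pair is a foreign key to $\mathsf{Offer}$ and determines the date. One service lists all of $\mathsf{Offer}$. Another returns up to ten $\mathsf{Exam}$ tuples for a given course and term.

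To learn whether some exam takes place on June 1, we list the offers, look up each of them, and keep only the dates. Truncation may hide rooms, but it cannot hide a date.

Amarilli and Benedikt [2, 4] introduced the problem of deciding whether such a *plan* exists. Their central results are *schema simplification* theorems of two kinds.

- **FD simplification.** Under inclusion dependencies (IDs) alone, or functional dependencies (FDs) alone, a plan only needs the part of a bounded reply that is determined by the input.
- **Choice simplification.** Under equality-free constraints, such as tuple-generating dependencies (TGDs), and under unary IDs (UIDs) with FDs, all bounds can be replaced by one.

They prove these theorems for monotone plans and for *RA-plans*, which may also use relational difference. None of the theorems covers Example 1.1, where FDs are combined with a binary ID.

Amarilli and Benedikt ask whether choice simplification extends to general FDs and IDs. They leave open whether the existence of an RA-plan is decidable under UIDs and FDs, and they conjecture that their results on RA-plans carry over to finite instances. We study these questions for RA-plans, which can use a result bound in an additional way.

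**Example 1.2.** A directory returns up to two phone numbers per employee. If a call returns a single number, the caller learns that there is no other. With a bound of one, this conclusion would be impossible.

Our first step (Section 3) shows that, under FDs and IDs, a conjunctive query can be equivalent to such a uniqueness test. Choice simplification therefore fails for RA-plans. We also prove the best possible replacement: under arbitrary TGDs and equality-generating dependencies (EGDs), two results per access suffice.

Our second step (Section 4) shows that one result suffices when the constraints are TGDs and FDs satisfying the classical *non-conflicting* condition. This class contains TGDs alone, UIDs with FDs, and keys with foreign keys.

Third (Section 5), when the non-conflicting TGDs are IDs, every query with an RA-plan has a monotone plan over the FD simplification. This theorem implies the simplification theorems of [2] for IDs, for FDs, and for UIDs with FDs, for both kinds of plans. Section 6 derives tight complexity bounds, which settle the decidability question for a much larger class than UIDs and FDs.

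Section 7 turns to finite instances, and its longest proof is in the appendix. Table 1 collects the results.

| Constraints | Instances | Simplification | Complexity |
|---|---|---|---|
| TGDs and EGDs | all | Bounds at most 2, optimal (Thm 3.1, Prop. 3.2) | |
| Non-conflicting TGDs and FDs | all | Choice (Thm 4.1) | 2EXPTIME-complete if frontier-guarded (Thm 6.1) |
| Non-conflicting IDs and FDs | all | FD, with a monotone plan (Thm 5.1) | EXPTIME-complete; NP-complete for bounded width (Thm 6.2) |
| TGDs and EGDs | finite | No fixed bound suffices (Prop. 7.1) | |
| UIDs and FDs with non-empty left-hand sides | finite | FD after finite closure, with a monotone plan (Thm 7.2) | NP-complete (Thm 7.2) |

*Table 1: Results on RA-answerability of Boolean conjunctive queries.*

**Related work.** The closest work is [2] and its journal version [4]. Our theorem numbers for [2] refer to its extended version, whose Appendix I treats RA-plans. That appendix shows that negation is unnecessary under IDs alone, and under FDs alone when each relation has at most one method. For FDs with several methods per relation, it gives an EXPTIME bound.

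We use the semantic characterization of answerability from [2], which builds on [7, 15]. We also reuse two ideas from [2]: enlarging an instance by copies of a fact that keep its determined positions, and writing axioms that export exactly these positions.

The non-conflicting condition comes from open-world query answering [8, 9], where it allows the FDs to be ignored. That argument does not apply directly here, because answerability involves two instances that exchange facts, and a fact received from one may violate an FD in the other. Our construction in Section 4 is related to the FD-preserving unravelings of [1]. The new point is the treatment of this exchange.

Section 3 uses the classical preservation of dependencies under products [12, 13], in the form of periodic powers [10]. Our upper bounds rely on [6], and on the extension in [5] of the bound of Johnson and Klug [14]. The finite case uses the finite closure of [11] and the finite universal models of [3]. These were applied in [2] to monotone plans. For plans with negation, preserving small conjunctive queries is not enough: we need two finite instances that give the plan identical replies.

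## 2 Preliminaries

**Data and queries.** *Values* are either constants or nulls. An *instance* is a finite or infinite set of facts over a finite relational signature. Homomorphisms fix constants. We write $t[X]$ for the values of a fact $t$ at the positions $X$. Two facts *agree on* $X$ if they have the same relation and the same values at $X$.

All queries are Boolean conjunctive queries (CQs), and $|Q|$ is the number of atoms of $Q$. Queries and plans may mention constants, but constraints may not.

**Integrity constraints.** A TGD has the form $\phi(\vec x)\to\exists\vec y\,\psi(\vec x,\vec y)$, where the body $\phi$ and the head $\psi$ are conjunctions of atoms. The variables occurring in both are *exported*. The TGD is *frontier-guarded* if one body atom contains all exported variables. An EGD has the form $\phi(\vec x)\to x_i=x_j$.

An ID $R[X]\subseteq S[Y]$ is a TGD with one body atom and one head atom, neither with a repeated variable. Its *width* is $|Y|$, and a UID has width one.

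An FD $Z\to j$ on a relation says that facts agreeing on $Z$ agree on $j$. We call $Z$ its *determiner*. We write $\mathrm{cl}(X)$ for the closure of a set of positions under the given FDs, and call $X$ *closed* if $\mathrm{cl}(X)=X$. As in [3], determiners are assumed non-empty in the class "UIDs and FDs".

**Definition 2.1** (after [8, 9]). A set of TGDs and FDs is *non-conflicting* if the following holds for every TGD whose head mentions a relation $S$ that has an FD:

- the head is a single atom, in which no existential variable is repeated;
- the set $Y$ of head positions holding exported variables does not properly contain a determiner of $S$.

**Chase and copies.** A *chase step* takes a match of a TGD body that does not extend to the head, and adds the head with fresh nulls. We write $\mathrm{chase}(F)$ for the limit of a fair sequence of such steps from $F$. It satisfies the TGDs, and every homomorphism from $F$ to an instance satisfying the TGDs extends to it.

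For a closed set $D$, a *$D$-copy* of a fact $t$ agrees with $t$ on $D$ and has distinct fresh nulls elsewhere. If $D$ contains all positions, the only $D$-copy of $t$ is $t$ itself. The following facts are standard.

**Lemma 2.2.** *Let $J$ satisfy the FDs.*

*(a) Adding a $D$-copy of a fact of $J$ preserves the FDs.*

*(b) If the constraints are non-conflicting, a chase step preserves the FDs.*

*Proof.* Let $Z\to j$ be an FD, and suppose that the new fact agrees on $Z$ with some $u\in J$.

For (a), freshness gives $Z\subseteq D$, hence $j\in D$. So the copy, its original and $u$ all agree on $j$.

For (b), freshness gives $Z\subseteq Y$, hence $Z=Y$. Then $u$ already witnessed the head, so the step was not applicable. ∎

Let $F_Q$ be the set of atoms of $Q$, with variables read as nulls, after making the identifications required by the FDs. It is computable in polynomial time. If two distinct constants must be identified, then $Q$ is unsatisfiable and trivially answerable, so we exclude this case. An instance satisfying the FDs satisfies $Q$ exactly when $F_Q$ maps to it.

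**Query and access model.** A *schema* consists of a signature, a finite set $\Sigma$ of constraints, and finitely many *methods*. A *model* is an instance satisfying $\Sigma$. A method $\mathsf{mt}$ has a relation, a set $\mathrm{In}(\mathsf{mt})$ of input positions, and possibly a positive integer *result bound*.

An *access* is a method together with a *binding* of values to its input positions. Its *matches* are the facts having these values. For an unbounded method, the only *valid output* is the set of all matches. For bound $b$, a valid output is the set of all matches if there are at most $b$, and any $b$ matches otherwise.

Let $\mathrm{Det}(\mathsf{mt})$ be $\mathrm{cl}(\mathrm{In}(\mathsf{mt}))$ if $\mathsf{mt}$ is bounded, and the set of all positions otherwise. In a model, every valid output has the same projection on $\mathrm{Det}(\mathsf{mt})$ as the set of all matches.

**Plans.** An *RA-plan* is a finite sequence of commands. A command either evaluates a relational algebra expression over earlier tables, or accesses a method with all the bindings produced by such an expression. Every value in a binding is therefore a constant or was returned by an earlier access. A plan is *monotone* if it does not use difference.

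A plan *answers* $Q$ if it returns the truth value of $Q$ on every model, for every *selection* of a valid output for each access. If an RA-plan does so, $Q$ is *RA-answerable*. Restricting to finite models defines *finite* answerability.

We call a plan *projective* if it keeps only the positions $\mathrm{Det}(\mathsf{mt})$ from each access to $\mathsf{mt}$. Such a plan is a plan over the *FD simplification* of [2], in which each bounded method is replaced by an unbounded method on the projection to its determined positions. The *choice simplification* of a schema replaces every bound by one.

**Counterexamples.** A *pair* $(J_1,J_2,P)$ consists of two instances, called its *sides*, and a set $P$ of *public* values containing all constants. The other values are *private*. A fact is *shared* if it belongs to both sides and all its values are public.

The pair is *valid* if every access with a public binding has an output that consists of shared facts and is valid on both sides. A *counterexample* for $Q$ is a valid pair of models with $J_1\models Q$ and $J_2\not\models Q$.

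**Theorem 2.3** ([2, Proposition I.1 and Theorem I.5]). *Under active-domain first-order constraints, a CQ is RA-answerable if and only if it has no counterexample.*

In [2], the shared facts of a valid pair are called a jointly access-valid subinstance. To obtain the version with constants, represent each constant of $Q$ by a unary relation with an unbounded input-free method, and constrain these relations to be disjoint singletons.

We will usually establish validity as follows. Let $k\ge1$ be at least as large as every result bound of the schema. A method $\mathsf{mt}$ *reaches* a fact $t$ of its relation if the values $t[\mathrm{In}(\mathsf{mt})]$ are public. A pair is *masked* if, whenever $\mathsf{mt}$ reaches a non-shared fact $t$ of either side, at least $k$ shared facts agree with $t$ on $\mathrm{Det}(\mathsf{mt})$. Such a method is necessarily bounded.

**Lemma 2.4.** *Every masked pair is valid.*

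*Proof.* Consider an access with a public binding. If all its matches are shared, the two sides have the same matches, and any valid output will do. Otherwise the method is bounded and there are at least $k$ shared matches, from which we choose the output. ∎

## 3 Simplifying result bounds for arbitrary dependencies

We first show that, over unrestricted instances, there is no benefit in counting beyond the two results of Example 1.2.

**Theorem 3.1.** *Let $\mathsf{Sch}$ be a schema whose constraints are TGDs and EGDs. Let $\mathsf{Sch}_2$ be obtained by replacing each result bound $b$ by $\min(b,2)$. A CQ is RA-answerable in $\mathsf{Sch}$ if and only if it is RA-answerable in $\mathsf{Sch}_2$.*

*Proof.* We use Theorem 2.3. A counterexample for $\mathsf{Sch}$ is one for $\mathsf{Sch}_2$, by truncating the outputs. Conversely, let $(J_1,J_2,P)$ be a counterexample for $\mathsf{Sch}_2$.

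The *periodic power* $J^*$ of an instance $J$ has as values the periodic sequences $(a(n))_{n\in\mathbb N}$ of values. It contains $R(\vec a)$ when $R(\vec a(n))\in J$ for every $n$. We identify a sequence that repeats one value with that value, and treat all other sequences as nulls.

Then $J\subseteq J^*$, and evaluation at $0$ is a homomorphism $J^*\to J$. So $J$ and $J^*$ satisfy the same CQs. EGDs pass from $J$ to $J^*$ coordinate by coordinate. TGDs also pass to $J^*$: the values in a body match have a common period, so we can choose witnesses over one period and repeat them.

Let $P^*$ consist of the periodic sequences of public values. It remains to show that $(J_1^*,J_2^*,P^*)$ is valid for $\mathsf{Sch}$.

Consider an access to $\mathsf{mt}$ with public binding $\vec a$. For each $n$, choose a set $O_n$ of shared facts that is a valid output for $\vec a(n)$ on both sides in $\mathsf{Sch}_2$. Make the choice depend only on $\vec a(n)$, so that $(O_n)$ is periodic. Let $O^*$ be the set of periodic sequences of facts whose $n$-th term lies in $O_n$ for every $n$. These are shared matches of the access. There are five cases.

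- If $\mathsf{mt}$ is unbounded, $O^*$ is the set of all matches on both sides.
- If some $O_n$ is empty, neither side has a match.
- If the bound in $\mathsf{Sch}$ is one and no $O_n$ is empty, we output any one member of $O^*$.
- If the bound is at least two and every $O_n$ is a singleton, then $O_n$ contains all matches of $\vec a(n)$ on both sides. So $O^*$ is a singleton containing all matches of $\vec a$.
- Otherwise no $O_n$ is empty, and $|O_n|=2$ along an arithmetic progression. Then $O^*$ is infinite, and we output as many members as the bound requires. ∎

**Optimality.** The value two cannot be improved.

**Proposition 3.2.** *There are a CQ and a schema, with only FDs and IDs and with a single method, such that the CQ is RA-answerable when the method has bound two, but not when it has bound one.*

*Proof.* Take the following IDs, where the second line abbreviates four of them:
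$$R(e,x)\to\exists y\,z\,i\ T(e,y,z,x,i),$$
$$T(e,y,z,x,i)\to R(e,y)\wedge R(e,z)\wedge E(i,y,x)\wedge E(i,z,y).$$
The FDs are $1\to2$ and $1\to3$ on $T$, and $\{1,2\}\to3$ on $E$. The method is on $R$, with input position $1$. For a constant $c$, let
$$Q=\exists y\,x\,i\ T(c,y,y,x,i).$$

In any model, $Q$ holds exactly when there is a unique $x$ with $R(c,x)$. Indeed, if there is a unique such $x$, then some fact $T(c,y,z,x,i)$ exists, and it has $y=z=x$. Conversely, if $Q$ holds with witness $y$, then $R(c,y)$ holds and every $T$-fact starting with $c$ has the form $T(c,y,y,x,i)$. The FD on $E$ gives $x=y$ in each of them, so $R(c,x)$ implies $x=y$.

With bound two, a plan therefore accesses $R$ with $c$ and tests whether exactly one tuple is returned.

For bound one, let $0$ and $1$ be nulls and consider the models
$$J_1=\{R(c,0),\ T(c,0,0,0,0),\ E(0,0,0)\},$$
$$J_2=\{R(c,x),\ T(c,0,1,x,x),\ E(x,0,x),\ E(x,1,0)\ :\ x\in\{0,1\}\}.$$
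Only $J_1$ satisfies $Q$. The output $\{R(c,0)\}$ is valid for the binding $c$ in both, and no other binding has a match. ∎

This query has no monotone plan even if the bound is removed, since the $R$-facts of $J_1$ are among those of $J_2$. So the non-conflicting hypothesis cannot be dropped from Theorem 4.1 or Theorem 5.1 below.

## 4 Choice simplification for non-conflicting constraints

The IDs into $E$ and $T$ in Proposition 3.2 conflict with the FDs. We now show that, without such conflicts, the second result is never needed.

**Theorem 4.1.** *Let $\mathsf{Sch}$ be a schema whose constraints are non-conflicting TGDs and FDs. A CQ is RA-answerable in $\mathsf{Sch}$ if and only if it is RA-answerable in the choice simplification of $\mathsf{Sch}$.*

**Relaxed counterexamples.** We replace the FDs and the result bounds by two conditions that involve no counting and force no equalities.

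**Definition 4.2.** A *relaxed counterexample* for $Q$ is a pair $K=(K_1,K_2,P_K)$ such that both sides satisfy the TGDs, $F_Q$ maps to $K_1$, $K_2\not\models Q$, and every $t\in K_1\cup K_2$ satisfies:

- **(R1)** if $\mathsf{mt}$ reaches $t$, then $t$ agrees with some shared fact on $\mathrm{Det}(\mathsf{mt})$;
- **(R2)** if $t$ agrees with a shared fact on a determiner $Z$, then it agrees with some shared fact on $\mathrm{cl}(Z)$.

The sides need not satisfy the FDs. The definition does not depend on the values of the bounds, so Theorem 4.1 follows from Theorem 2.3 and the next result.

**Proposition 4.3.** *Under non-conflicting TGDs and FDs, a CQ has a counterexample if and only if it has a relaxed counterexample.*

*Proof.* A counterexample satisfies (R1), because a valid output has the same projection on $\mathrm{Det}(\mathsf{mt})$ as the set of all matches. It satisfies (R2) because a shared fact lies on the same side as $t$, and that side satisfies the FDs.

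Conversely, let $K$ be a relaxed counterexample. We build instances $J_1,J_2$ together with a single map $h$ that is a homomorphism $J_i\to K_i$ for both $i$. A value is declared public exactly when its image is public in $K$.

To *process* a fact $t$, consider each closed set $D$ such that $h(t)$ agrees on $D$ with a shared fact $w_D$ of $K$. Add $k$ $D$-copies of $t$ to both sides, and extend $h$ to send them to $w_D$. These copies are shared. If $D$ contains all positions, the operation makes $t$ itself shared.

Start with $J_1=F_Q$, $J_2=\emptyset$ and a homomorphism $h:F_Q\to K_1$, and process every fact of $F_Q$. Then perform chase steps fairly on both sides. After a step on side $i$, extend $h$ using a witness in $K_i$, and process the facts that the step added.

Every fact is either processed or created shared. So the following holds after the initialization, and after each step with its processing:

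> $(*)$ If $t$ is not shared and $h(t)$ agrees with a shared fact of $K$ on a closed set $D$, then $k$ shared facts agree with $t$ on $D$.

We claim that both sides always satisfy the FDs. After the initialization, this holds for $J_1$ by Lemma 2.2(a), and $J_2\subseteq J_1$.

Consider a step on side $i$. If its head has no relation with an FD, there is nothing to check. Otherwise it adds a single fact $t$, with old values at the positions $Y$ and fresh nulls elsewhere. By Lemma 2.2, side $i$ satisfies the FDs after $t$ and its copies are added. In particular, the copies do not violate an FD among themselves.

Suppose that a $D$-copy of $t$ agrees on a determiner $Z$ with an old fact $u$ of the other side. Freshness gives $Z\subseteq Y\cap D$, and the non-conflicting condition gives $Z=Y$. Hence
$$h(u)[Z]=h(t)[Z]=w_D[Z].$$
By (R2), $h(u)$ agrees with a shared fact of $K$ on $\mathrm{cl}(Z)$. By $(*)$ before the step, either $u$ was shared or some shared fact agreed with it on $\mathrm{cl}(Z)$. In both cases side $i$ already contained a fact agreeing with $t$ on $Y$, so the chase step was not applicable. This contradiction proves the claim.

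In the limit, both sides are models. We have $J_1\models Q$, and $J_2\not\models Q$ because $J_2$ maps to $K_2$. If $\mathsf{mt}$ reaches a non-shared fact $t$, then it reaches $h(t)$. So (R1) and $(*)$ show that the pair is masked, and it is valid by Lemma 2.4. ∎

## 5 FD simplification for inclusion dependencies

When the TGDs are IDs, we can eliminate both the result bounds and negation. Throughout this section, the constraints are non-conflicting IDs and FDs.

**A canonical test.** Let $U=\mathrm{chase}(F_Q)$. It is a model by Lemma 2.2, and it maps to every model of $Q$.

Let $\mathrm{Acc}_0$ be the set of constants. Obtain $\mathrm{Acc}_{n+1}$ from $\mathrm{Acc}_n$ by adding the values $t[\mathrm{Det}(\mathsf{mt})]$ for every $t\in U$ and every method $\mathsf{mt}$ on its relation such that $t[\mathrm{In}(\mathsf{mt})]$ lies in $\mathrm{Acc}_n$. When speaking of $U$, we take $\mathrm{Acc}=\bigcup_n\mathrm{Acc}_n$ as the set of public values.

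Let $W$ contain one $\mathrm{Det}(\mathsf{mt})$-copy of $t$ for every $t\in U$ and every $\mathsf{mt}$ that reaches $t$. Finally, let $U'=\mathrm{chase}(W)$, with nulls that are fresh for $U$ as well.

**Theorem 5.1.** *Under non-conflicting IDs and FDs, the following are equivalent for a CQ $Q$:*

1. *$Q$ is RA-answerable;*
2. *$U'\models Q$;*
3. *$Q$ is answered by a monotone projective plan.*

*In particular, every RA-answerable CQ has a monotone plan over the FD simplification.*

Clearly (3) implies (1). We prove the other two implications in turn.

**Building a plan.** If $U'\models Q$, then $\mathrm{chase}(W_0)\models Q$ for some $W_0\subseteq W$ with at most $|Q|$ facts. To see this, chase each fact of $W$ separately. The union of the results satisfies the IDs, so it satisfies $Q$, and a match of $Q$ is covered by at most $|Q|$ of these chases.

*Proof of (2) ⇒ (3).* Take such a set $W_0$, consisting of the copies made for $(t_1,\mathsf{mt}_1),\dots,(t_m,\mathsf{mt}_m)$. Choose $n$ such that every $t_j[\mathrm{In}(\mathsf{mt}_j)]$ lies in $\mathrm{Acc}_n$.

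The plan runs $n+1$ rounds. In each round it accesses every method $\mathsf{mt}$ with all bindings made of constants of $Q$ and values kept so far. It accumulates the projections on $\mathrm{Det}(\mathsf{mt})$ in a table $T_{\mathsf{mt}}$. It then evaluates the CQ
$$\bigwedge_{j} T_{\mathsf{mt}_j}\bigl(t_j[\mathrm{Det}(\mathsf{mt}_j)]\bigr),$$
with nulls read as existential variables.

Suppose that a model $I$ satisfies $Q$, and let $f:U\to I$ be a homomorphism. By induction on $r$, the map $f$ sends the values of $U$ in $\mathrm{Acc}_r$ to values available after $r$ rounds. So $f$ is a match of the final CQ.

Conversely, a match of the final CQ extends to a homomorphism $W_0\to I$, because each remaining null of $W_0$ occurs only once. It extends further to $\mathrm{chase}(W_0)$, so $I\models Q$. ∎

**Building a counterexample.** The *pattern* of a fact is its relation together with the set of positions holding public values. A pattern is *good* if it is the pattern of a fact of $U$, or if all its positions are public. Good patterns have two properties.

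- If $\mathsf{mt}$ reaches a fact $t$ with a good pattern, then $t[\mathrm{Det}(\mathsf{mt})]$ is public.
- For every good pattern on $R$ and every ID $R[X]\subseteq S[Y]$, some good pattern on $S$ marks $Y$ as the first pattern marks $X$. This holds because $U$ satisfies the IDs.

To *mask* a fact $t$, add $k$ $\mathrm{Det}(\mathsf{mt})$-copies of $t$ to both sides for every $\mathsf{mt}$ that reaches $t$, and declare their fresh nulls public. If $t$ has a good pattern, the copies are shared, and $t$ then meets the condition in the definition of a masked pair.

*Proof of (1) ⇒ (2).* Assume $U'\not\models Q$. Start from $J_1=U$ and $J_2=\emptyset$ with public values $\mathrm{Acc}$, and mask every fact of $U$. Let $N$ be the set of copies so produced. We maintain three invariants.

- (a) The pair is masked, and all patterns are good.
- (b) Both sides satisfy the FDs.
- (c) $J_2\subseteq N$, $J_1\subseteq U\cup N$, and there is a homomorphism $g:N\to U'$.

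Initially, (b) follows from Lemma 2.2(a), and $g$ sends each copy to the corresponding fact of $W$.

Suppose that $s\in J_i$ violates an ID $R[X]\subseteq S[Y]$. Perform the chase step, creating $t$ with $t[Y]=s[X]$. Mark its fresh nulls as follows. If the other side has an $S$-fact $t'$ with $t'[Y]=s[X]$, give $t$ the pattern of one such $t'$. Otherwise give $t$ any good pattern compatible with $s[X]$. Then mask $t$, and add $t$ and its copies to $N$. This preserves (a).

For (c), note that $s\in N$, since facts of $U$ violate no ID on side 1. We extend $g$ by sending $t$ and its copies to a witness for $g(s)$ in $U'$.

For (b), Lemma 2.2 handles side $i$, and hence also pairs of new copies. Suppose that a copy made for $\mathsf{mt}$ agrees on a determiner $Z$ with an old fact of the other side. As before, $Z=Y\subseteq\mathrm{Det}(\mathsf{mt})$. So $t$ received the pattern of some $t'$ on the other side with $t'[Y]=s[X]$, and $\mathsf{mt}$ reaches $t'$ too. By (a), either $t'$ was shared or a shared fact agreed with it on $\mathrm{Det}(\mathsf{mt})$. Then $s$ did not violate the ID, a contradiction.

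Repairing all violations fairly gives a masked pair of models. Side 1 contains $U$, and side 2 maps to $U'$. By Lemma 2.4 this is a counterexample, so $Q$ is not RA-answerable. ∎

## 6 Decidability of answerability

The last two sections reduce RA-answerability to query entailment under TGDs alone. In the entailment problems below, a constant in a query can be replaced by a variable carrying a fresh unary relation that holds only of that constant.

**Frontier-guarded TGDs and FDs.** The following class contains every decidable class in the summary tables of [2], and also UIDs with FDs.

**Theorem 6.1.** *RA-answerability of CQs, with result bounds and under non-conflicting frontier-guarded TGDs and FDs, is 2EXPTIME-complete.*

*Proof.* Hardness holds without FDs [2, Theorem I.12].

For membership, introduce a unary relation $\mathsf{pub}$ and three copies $R_1,R_2,R_{\mathsf{sh}}$ of each relation $R$. Let $\Gamma$ contain the given TGDs on each of the copies $1$ and $2$. Add the following rules, for $i\in\{1,2\}$ and every relation $R$, method $\mathsf{mt}$ on $R$, and determiner $Z$ of $R$:
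$$R_{\mathsf{sh}}(\vec x)\ \leftrightarrow\ R_1(\vec x)\wedge R_2(\vec x)\wedge\bigwedge_j\mathsf{pub}(x_j),$$
$$R_i(\vec x)\wedge\bigwedge_{j\in\mathrm{In}(\mathsf{mt})}\mathsf{pub}(x_j)\ \to\ \exists\vec y\ R_{\mathsf{sh}}(\vec x[\mathrm{Det}(\mathsf{mt})],\vec y),$$
$$R_i(\vec x)\wedge R_{\mathsf{sh}}(\vec x[Z],\vec y)\ \to\ \exists\vec z\ R_{\mathsf{sh}}(\vec x[\mathrm{cl}(Z)],\vec z).$$
Here $R_{\mathsf{sh}}(\vec x[D],\vec y)$ has the variables of $\vec x$ at the positions $D$, and distinct new variables elsewhere.

Let $I_0$ consist of $F_Q$ on copy $1$, together with $\mathsf{pub}(c)$ for the constants $c$ of $Q$. The rules transcribe Definition 4.2. So, by Proposition 4.3 and Theorem 2.3, $Q$ is RA-answerable exactly when $I_0$ and $\Gamma$ entail $Q$ on copy $2$.

The set $\Gamma$ is computable in polynomial time and is frontier-guarded. CQ entailment under frontier-guarded TGDs is in 2EXPTIME [6]. ∎

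**IDs and FDs.** For IDs, adding non-conflicting FDs does not increase the complexity.

**Theorem 6.2.** *RA-answerability of CQs, with result bounds and under non-conflicting IDs and FDs, is EXPTIME-complete. It is NP-complete when the width of the IDs is bounded by a constant. The same holds for monotone answerability.*

*Proof.* The two notions of answerability coincide by Theorem 5.1. The lower bounds hold without FDs [2, Theorems 5.3 and 5.4].

We claim that $U'\models Q$ exactly when there is a set $W_0$ of at most $|Q|$ facts, over nulls and constants of $Q$, each labelled with a method on its relation, such that:

1. in a fact labelled $\mathsf{mt}$, each position outside $\mathrm{Det}(\mathsf{mt})$ holds a null that occurs nowhere else in $W_0$;
2. $\mathrm{chase}(W_0)\models Q$;
3. some homomorphism $W_0\to U$ sends each fact to a fact reached by its label.

If $U'\models Q$, take the subset of $W$ found in Section 5 and map each copy to its original. Conversely, condition 1 lets us turn the homomorphism of condition 3 into a homomorphism $W_0\to W$. Condition 2 then gives $U'\models Q$.

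Condition 2 is a CQ entailment under the IDs. Condition 3 is also a CQ entailment. Its instance is $F_Q$, with $\mathsf{pub}(c)$ for the constants of $Q$. Its rules are the IDs together with
$$R(\vec x)\wedge\bigwedge_{j\in\mathrm{In}(\mathsf{mt})}\mathsf{pub}(x_j)\to\mathsf{pub}(x_l)\qquad(\mathsf{mt}\text{ on }R,\ l\in\mathrm{Det}(\mathsf{mt})).$$
Its query is $W_0$, with $\mathsf{pub}$ required at the input positions of each fact's label.

All these rules have a single head atom. Each body consists of one atom containing all its variables, plus atoms over one fixed unary relation. By [5, Results 1 and 2], CQ entailment under such rules is in EXPTIME, and it is in NP if the number of exported variables is bounded by a constant.

Up to renaming, there are exponentially many candidates $W_0$, each of polynomial size. For the EXPTIME bound we enumerate them. For the NP bound we guess one, together with certificates for conditions 2 and 3. ∎

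## 7 Answerability over finite instances

The counterexamples constructed so far may be infinite. We now ask which simplifications survive when a plan only has to be correct on finite models.

**General dependencies.** Theorem 3.1 has no finite analogue, with two or any other number.

**Proposition 7.1.** *For every $b\ge1$ there are a CQ and a schema, with TGDs, EGDs and one bounded method, such that the CQ is finitely RA-answerable when the bound is $b+1$, but not when it is $b$.*

*Proof.* Use TGDs and an EGD to say that a binary relation $\preceq$ is a partial order on the values occurring in it. Add unary relations $B$ and $H$, a relation $R$ of arity $b+1$, and the constraints
$$B(z)\wedge x\preceq x\to z\preceq x,\qquad B(z)\to\exists h\,H(h),$$
$$H(h)\to h\preceq h,\qquad H(h)\wedge H(h')\to h=h',$$
$$H(h)\wedge R(e,x_1,\dots,x_b)\to x_1\preceq\dots\preceq x_b\preceq e\ \wedge\ x_1\preceq h,$$
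$$H(h)\wedge e\preceq h\to R(e,e,\dots,e).$$
The relations $\preceq$ and $B$ have unbounded input-free methods. The bounded method is on $R$, with input position $1$. Let $Q=\exists z\,(B(z)\wedge H(z))$.

With bound $b+1$, access $R$ with every element of the order. Accept if $B$ is non-empty and every returned tuple has $x_1\in B$. This is correct if $B$ is empty. Otherwise $B=\{z\}$ for the least element $z$, and $H=\{h\}$ for some element $h$.

- If $h=z$, every $R$-fact has $x_1=z$, and the plan accepts.
- If $h\ne z$, finiteness gives a minimal $e\ne z$ with $e\preceq h$. The matches for $e$ are non-decreasing sequences in $\{z,e\}^b$, so there are at most $b+1$. All are returned, including $R(e,\dots,e)$, and the plan rejects.

For bound $b$, take the order $0\prec1$, with $B=\{0\}$, $H=\{h\}$, and all $R$-facts that the constraints allow. The models for $h=0$ and $h=1$ disagree on $Q$. Apart from $H$, they differ only in the fact $R(1,\dots,1)$. The $b$ other matches for $e=1$ form a valid output in both. ∎

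**UIDs and FDs.** For a set $\Sigma$ of UIDs and FDs, let $\Sigma^f$ be $\Sigma$ together with all UIDs, and all FDs with a one-element determiner, that hold in every finite model of $\Sigma$. By [11], $\Sigma^f$ is computable in polynomial time, and it implies every UID and FD that holds in all finite models of $\Sigma$. Let $\mathsf{Sch}^f$ be $\mathsf{Sch}$ with constraints $\Sigma^f$.

**Theorem 7.2.** *Let the constraints of $\mathsf{Sch}$ be UIDs and FDs with non-empty determiners. A CQ is finitely RA-answerable in $\mathsf{Sch}$ if and only if it is answered in $\mathsf{Sch}^f$ by a monotone projective plan. Hence finite RA-answerability and finite monotone answerability coincide for this class, and are NP-complete.*

Since $\Sigma$ and $\Sigma^f$ have the same finite models, the "if" direction is immediate. The complexity follows from the equivalence and Theorem 6.2. The "only if" direction cannot be proved by constructing a finite counterexample, because there may be none.

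**Example 7.3.** Let $R$ be binary, with the UID $R[2]\subseteq R[1]$ and the FD $2\to1$. There are three unbounded methods: an input-free method on a unary relation $A$, a method on $R$ with input position $1$, and a membership test on a unary relation $B$. Let
$$Q=\exists x\,y\,\bigl(B(x)\wedge R(x,y)\wedge A(y)\bigr).$$

In a finite model, $R$ is a permutation, so repeated accesses lead from $y$ back to $x$. Hence $Q$ has no finite counterexample.

For $\Sigma^f$, however, the $R$-facts of $U$ form a two-way infinite path, and $x\notin\mathrm{Acc}$. So $U'$ has no $B$-fact. By Theorems 5.1 and 7.2, no plan answers $Q$ on all finite models.

Appendix A therefore builds a separate pair of finite models for each plan. It first constructs two finite instances, only one of which entails $Q$, that have exactly the same unmet UID requirements. It then adds the same facts to both, for as many rounds as the plan has access commands. Finally it completes both in the same way, too far from their differences for the plan to exploit the completion.

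The theorem does not extend to non-conflicting IDs of width two.

**Example 7.4.** Take relations $S$ and $T$ of arities $3$ and $4$, with the IDs $T[1,2]\subseteq S[1,2]$ and $S[3]\subseteq T[4]$. The FDs are $3\to1$ and $3\to2$ on $S$, and $\{1,2\}\to4$ and $1\to3$ on $T$. These constraints are non-conflicting. Every model satisfies
$$|S[1,2]|\le|S[3]|\le|T[4]|\le|T[1,2]|,$$
so $S[1,2]=T[1,2]$ in finite models.

Give $S$ a method with input $1$ and bound one, and $T$ an unbounded method with inputs $1,2$. For constants $c,c'$, the query $\exists y\,v\ T(c,y,c',v)$ is finitely answerable: access $S$ with $c$, access $T$ with the first two values returned, and compare the third value of the reply with $c'$.

Now consider the models $\{S(c,a,a),\,T(c,a,z,a):a\in\{a_1,a_2\}\}$, where $a_1,a_2$ are nulls. They show that position $1$ of $S$ determines no other position, even in finite models. A projective plan thus never learns $a_1$ or $a_2$, and cannot tell whether $z=c'$.

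## 8 Summary and Conclusion

We have studied how many results per access an RA-plan needs to answer a Boolean CQ. Over unrestricted instances, two suffice for all TGDs and EGDs, and two can be necessary for FDs and IDs. One suffices for non-conflicting TGDs and FDs, which gives decidability in the frontier-guarded case. For non-conflicting IDs and FDs, a monotone plan reading only determined positions is enough. Over finite instances, this last conclusion holds for UIDs and FDs after finite closure, while no fixed number of results suffices for general dependencies.

We leave two questions open. Do two results suffice over finite instances when the constraints are FDs and IDs? Is RA-answerability decidable for natural classes that allow some conflicts between TGDs and FDs?

## A Proofs for Section 7: Answerability over finite instances

We prove the "only if" direction of Theorem 7.2. Replace $\Sigma$ by $\Sigma^f$, and define $\mathrm{Det}$, $F_Q$, $U$, $W$ and $U'$ accordingly. By Theorem 5.1, it suffices to show that if $U'\not\models Q$, then no RA-plan answers $Q$ on all finite models. This follows from Lemmas A.4 and A.5.

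### A.1 Finite completions

From now on a position includes the name of its relation. Write $p\le q$ if $p=q$ or $\Sigma$ contains the UID from $p$ to $q$. This relation is a preorder.

A *slot* of a fact or instance is a pair $(a,p)$ such that $a$ occurs in it at position $p$. A pair $(a,q)$ is a *missing slot* of $F$ if it is not a slot of $F$, but $(a,p)$ is one for some $p\le q$. We use four observations.

- An instance satisfies the UIDs exactly when it has no missing slot.
- Facts without a common slot cannot violate an FD, because determiners are non-empty.
- A fact of $\mathrm{chase}(F)\setminus F$ has no slot in common with $F$.
- Every slot of $\mathrm{chase}(F)$ on a value of $F$ is a slot or a missing slot of $F$.

**Theorem A.1** ([3, Theorem III.6]). *Consider UIDs and FDs closed under finite implication, a finite instance $F$ contained in some model, and $m\in\mathbb N$. There is a finite model $M\supseteq F$ such that every constant-free CQ with at most $m$ atoms that holds in $M$ holds in every model containing $F$.*

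We apply this after giving each value of $F$ its own unary relation, with a correspondingly larger query size. Thus, for every $m$ and every finite $F$ satisfying the FDs, there is a finite model $M\supseteq F$ in which any $m$ facts map to $\mathrm{chase}(F)$ by a homomorphism fixing the values of $F$. We take the other values of $M$ to be nulls, and call $M$ *$m$-sound over $F$*.

Such a model may attach new facts anywhere in $F$. We need one that attaches them only where they are required.

**Lemma A.2.** *Let $F$ be finite and satisfy the FDs, with $\mathrm{chase}(F)\not\models Q$. There is a finite set $N$ of facts, over values of $F$ and fresh nulls, such that:*

- *$F\cup N$ is a model that does not satisfy $Q$;*
- *every slot of $N$ on a value of $F$ is a missing slot of $F$.*

*Proof.* Let $M$ be $|Q|$-sound over $F$. Then $M\not\models Q$. Let $M'$ be a copy of $M$ in which every value $a$ is replaced by a fresh null $a'$. For $u\in M$, obtain $\rho(u)$ by replacing $a$ by $a'$ at each position $p$ such that $(a,p)$ is a slot of $F$. Put
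$$N=M'\cup\rho(M\setminus F).$$

Erasing primes maps $F\cup N$ to $M$, so $F\cup N\not\models Q$. The slots of $F\cup N$ are exactly those of $M\cup M'$, so the UIDs hold. A slot of $N$ on a value of $F$ is a slot of $M$ but not of $F$. By soundness it is a slot of $\mathrm{chase}(F)$, hence a missing slot of $F$.

It remains to check the FDs. The sets $F$ and $N$ have no common slot. The set $M'$ satisfies the FDs. So does $\rho(M)$, because $\rho$ renames injectively at each position.

Finally, let $Z\to j$ be an FD, and suppose that $\rho(u)$ agrees on $Z$ with the primed copy $v'$ of some $v\in M$. Then $u[Z]=v[Z]$, and the slots of $u$ on $Z$ are slots of $F$. By soundness, some $t\in\mathrm{chase}(F)$ agrees with $u$ on $Z$. This fact has a slot in common with $F$, so $t\in F$. The FD in $M$ gives $t[j]=u[j]=v[j]$. Thus $(u[j],j)$ is a slot of $F$, and $\rho(u)[j]=v'[j]$. ∎

### A.2 Balanced pairs defeat every plan

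Let $\Pi$ be the set of positions at which some private value occurs in $U$. It is upward closed for $\le$. In a fact with a good pattern, private values occur only at positions of $\Pi$.

A *filler* for $(a,p)$ is a fact with $a$ at position $p$ and distinct fresh nulls elsewhere, marked so that its pattern is good. A filler exists whenever $a$ is public or $p\in\Pi$.

**Definition A.3.** A masked pair is *balanced* if its sides are finite, satisfy the FDs, have the same missing slots, and contain private values only at positions of $\Pi$.

**Lemma A.4.** *Suppose that a balanced pair $(F_1,F_2,P)$ has $F_1\models Q$ and $\mathrm{chase}(F_2)\not\models Q$. Then no RA-plan answers $Q$ on all finite models.*

*Proof.* Fix a plan with at most $d$ access commands, where $d\ge1$.

*Extending the pair.* Give level $0$ to the values of $F_1\cup F_2$. In round $\ell=1,\dots,d$, add to both sides one filler for each currently missing slot, and mask these fillers. The values created in round $\ell$ get level $\ell$.

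Each round keeps the pair balanced. A filler has no slot in common with the facts already present, and copies preserve the FDs by Lemma 2.2(a). After the round, old values have no missing slot, and new values have the same slots on both sides.

Let $G_1,G_2$ be the resulting sides. Their missing slots are on values of level $d$. Moreover $G_2$ maps to $\mathrm{chase}(F_2)$: send each filler and its copies to a witness of the corresponding UID. So $\mathrm{chase}(G_2)\not\models Q$.

Apply Lemma A.2 to $G_2$ to obtain $N$. Choose its new nulls outside $G_1$, make them private, and give them level $d+1$. Put $J_i=G_i\cup N$. Then $J_2$ is a finite model that does not satisfy $Q$.

The instance $J_1$ satisfies $Q$ and is also a finite model. It satisfies the FDs because $N$ has no slot in common with $G_1$. It satisfies the UIDs because values of level below $d$ have no missing slot, and all other values have the same slots as in $J_2$.

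Two properties of the construction will be used. The sides differ only in facts whose values all have level $0$. The levels within any one fact differ by at most one.

*Choosing outputs.* For each access, use the first applicable rule.

1. If the method has bound $b$ and there are at least $b$ shared matches, return the same $b$ shared matches on both sides.
2. If both sides have the same matches, return the same valid output on both.
3. Otherwise return arbitrary valid outputs.

We show by induction on $r\le d$ that the first $r$ access commands use the same bindings and obtain the same outputs on both sides, and that every private value they return has level greater than $d-r$.

By the induction hypothesis, command $r$ uses the same bindings on both sides. Consider one of them.

Suppose first that the binding contains a private value. That value was returned earlier, so its level exceeds $d-r+1\ge1$. Hence both sides have the same matches and return the same output. All values in these matches have level greater than $d-r$.

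Suppose now that the binding is public. If some match in $G_1\cup G_2$ is not shared, then rule 1 applies because that pair is masked, and only public values are returned. Otherwise every match is shared or belongs to $N$. The outputs are again equal, and any private value returned occurs in $N$, so it has level at least $d$.

The plan thus gives the same answer on $J_1$ and $J_2$, which disagree on $Q$. ∎

### A.3 Constructing a balanced pair

**Lemma A.5.** *If $U'\not\models Q$, there is a balanced pair $(F_1,F_2,P)$ with $F_1\models Q$ and $\mathrm{chase}(F_2)\not\models Q$.*

*Proof.* Let $V$ be the set of values of $F_Q$. They stay public or private as in $U$.

Call a relation *live* if it is non-empty in $U'$, and *dead* otherwise. We use the same words for its facts and positions. Live positions are upward closed. No method reaches a dead fact of $U$, since $W$ would then contain a copy of it.

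**Case 1: $U$ contains a dead fact.** Let $M$ be $m$-sound over $F_Q$, where $m$ exceeds the maximal arity. Let $B$ consist of $F_Q$ and all dead facts of $M$. Declare a value of $B$ outside $V$ public exactly when it occurs in $M$ at a position outside $\Pi$. Private values then occur in $B$ only at positions of $\Pi$. For values of $V$, this follows from soundness.

No method reaches a dead fact $t$ of $B$. To see this, take $t$ and, for each of its public values outside $V$, a fact of $M$ containing that value at a position outside $\Pi$. Soundness maps these facts to $U$, fixing $V$. Every public value of $t$ is sent to a public value of $U$. A method reaching $t$ would therefore reach a dead fact of $U$.

All missing slots of $B$ are at live positions, because $M$ is a model and $B$ contains its dead facts. Add a filler for each missing slot, then mask all facts of $B$ and all fillers. Call the result $F_1$, and let $F_2$ consist of its live facts.

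Only facts of $F_Q$ and fillers are reached, and these have good patterns. All copies are live, so the pair is masked. The FDs hold as in Lemma A.4. Values of $B$ have no missing slot in $F_1$, nor in $F_2$, since live positions are upward closed. All other values occur only in live facts. So the pair is balanced.

Finally, $\mathrm{chase}(F_2)$ is a model without dead facts. Hence $U$ does not map to it, and it does not satisfy $Q$.

**Case 2: all facts of $U$ are live.** Here side 2 will contain a version of $F_Q$ in which no value occurs at two different positions. We add facts to compensate for the slots that this displaces.

Let $\mathcal S$ be the finite set of slots of $U$ on values of $V$. Call $s\in\mathcal S$ *revealed* if it is a slot of $W$, and *hidden* otherwise. Call it *forced* if it is a slot of $U'$. Revealed slots are forced, and the forced positions of each value are upward closed. Write $[p]$ for the set of positions $q$ with $p\le q\le p$.

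Introduce the following nulls, each public exactly when $a$ is:

- a null $a_p$ for each slot $(a,p)$ of $F_Q$;
- a null $a^{[p]}$ for each $a$ and $[p]$ such that $(a,p)\in\mathcal S$ is not forced.

Let $\widehat F$ be $F_Q$ with each occurrence of $a$ at position $p$ replaced by $a_p$.

For each $s=(a,p)\in\mathcal S$, choose a fact of $U$ with slot $s$. Let $w_s(x)$ be a fact of the same relation with $x$ at position $p$. Its other positions hold distinct fresh nulls, which depend only on $s$ and are marked as in the chosen fact. Put $b_s=a$ if $s$ is forced, and $b_s=a^{[p]}$ otherwise.

Start with $F_Q$ on side 1 and $\widehat F$ on side 2, and add the following facts.

1. For each $s=(a,p)\in\mathcal S$ that is not a slot of $F_Q$, add $w_s(a)$ to side 1 and $w_s(b_s)$ to side 2.
2. For each hidden slot $s=(a,p)$ of $F_Q$, add $w_s(a_p)$ to side 1 and $w_s(b_s)$ to side 2.
3. For each $a^{[p]}$ and each $q\ge p$ outside $[p]$, add a filler for $(a^{[p]},q)$ to both sides.

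All facts so far have good patterns. If $s$ is revealed, the two versions of $w_s$ are equal. If $s=(a,p)$ is hidden, no method reaching them has $p\in\mathrm{Det}(\mathsf{mt})$, so the same copies serve for both. Mask all facts, using a single set of copies for the two versions of each $w_s$. This gives a finite masked pair $(F_1,F_2,P)$, with $F_1\models Q$ and with private values only at positions of $\Pi$.

*The pair is balanced.* On each side, group the facts into blocks: those coming from $F_Q$, those coming from $\widehat F$, those coming from each $w_s$, and those coming from each filler. A copy belongs to the block of its original. Every block satisfies the FDs, by Lemma 2.2(a).

Facts of $U\setminus F_Q$ have no slot of $F_Q$. So a slot $(a,p)$ of $F_Q$ is revealed exactly when it occurs in a copy of a fact of $F_Q$. Since $\widehat F$ has the same patterns, this happens exactly when $(a_p,p)$ occurs in a copy of a fact of $\widehat F$. The slots of the named values, and the blocks supplying them, are therefore as follows.

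| Value | Side 1 | Side 2 |
|---|---|---|
| $a\in V$ | Its slots in $F_Q$, from the block of $F_Q$; each other slot $s\in\mathcal S$, from $w_s$ | Its revealed slots in $F_Q$, from the block of $F_Q$; each other forced slot $s$, from $w_s$ |
| $a_p$ | Only position $p$: from the block of $\widehat F$ if $(a,p)$ is revealed, and from $w_{(a,p)}$ otherwise | Only position $p$, from the block of $\widehat F$ |
| $a^{[p]}$ | Each $q\ge p$ outside $[p]$, from a filler | The same, and each $q\in[p]$, from $w_{(a,q)}$ |

For the last entry, note that if $(a,p)\in\mathcal S$ is not forced and $q\in[p]$, then $(a,q)$ is in $\mathcal S$, not forced, and hence hidden.

Every other value occurs in a single block, and has the same slots on both sides. So distinct blocks of one side have no common slot, and both sides satisfy the FDs. The values $a$ and $a^{[p]}$ have no missing slot on either side, and $a_p$ has the same slots on both. Hence the pair is balanced.

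*Side 2 maps to $U'$.* Fix one fact of $U'$ for each live relation, and let $c_p$ be its value at position $p$. Then $c_p$ occurs in $U'$ at every position $q\ge p$. Map $a$ to itself, $a_p$ to $c_p$, and $a^{[p]}$ to $c_p$ for one representative $p$ of the class.

This sends $\widehat F$ into $U'$. It extends to each $w_s(b_s)$ and each filler, because the image of the named value occurs in $U'$ at the required position, and the other values are distinct fresh nulls. Send the copies of facts of $F_Q$ to the corresponding facts of $W$. Send every other copy to the image of its original on side 2.

Thus $F_2$, and hence $\mathrm{chase}(F_2)$, maps to $U'$. Since $U'\not\models Q$, we have $\mathrm{chase}(F_2)\not\models Q$. ∎

This completes the proof of Theorem 7.2.
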